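# Flipping Directions, Hiding Updates: Tight Bounds on Weight Recovery from Aligned Low-Rank Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** ArrowCloak protects fine-tuned weights by adding a low-rank mask and secretly scaling and permuting the columns. Liu et al. broke it with ArrowRevelio and observed that raising the mask rank leaves the permutation exposed but degrades reconstruction. How much a mask of given rank can hide remained open.

We answer this question, to within one unit of rank, for the squared error of an attacker who sees one release and knows the permutation and scales. If the fine-tuning update has singular values $s_1\ge s_2\ge\cdots$, the answer is

$$V_r=\min_{\tau\ge0}\Big[\sum_{i\le r}(s_i+\tau)^2+\sum_{i>r}(s_i-\tau)_+^2\Big].$$

Clipping singular values achieves error at most $V_r$ against every rank-$r$ mask, including masks chosen from the weights. Conversely, for rotation-invariant updates, we construct a mask of rank at most $r+1$ that forces every attack to incur expected error at least $V_r$. Once the top $r$ singular values carry half of the nuclear norm, this mask makes the public checkpoint itself an optimal reconstruction. For large square Gaussian updates, that happens at $27.6\%$ of full rank. The lower bound holds asymptotically even with subquadratically many bits of side information. For small Gaussian updates to suitably conditioned checkpoints, keeping the permutation and bounded scales secret gains at most a constant factor against a polynomial-time attack.

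## I. Introduction

An owner who fine-tunes a public checkpoint and ships it to a user's device has one secret per layer: the update $E=W_{\rm vic}-W_{\rm pre}$. Shielded inference tries to keep this secret while an untrusted GPU performs the matrix multiplications. The GPU receives obfuscated weights, and a trusted execution environment (TEE) corrects its output.

Wang et al. [1] showed that scaling and permuting columns is insufficient. Their defense, ArrowCloak, also adds a rank-one mask. Liu et al. [2] defeated it with ArrowRevelio, which estimates the mask subspace, projects it out, and matches columns against the checkpoint. They then tested higher ranks on BERT-base. At rank 512, their attack still found $99.98\%$ of the permutation, but its agreement with the victim fell to $48.05\%$. By that point, the correction needed about as much arithmetic as running the protected layers inside the TEE.

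This experiment concerns one attack and one distribution of masks. It leaves two questions. Could a better attack recover what the projection loses? Could a better mask hide more at the same cost?

In this paper, we optimize both sides. Since the permutation leaks in the experiments of [2], we begin by giving it to the attacker, together with the scales. The attacker then sees $Y=E+L$, where $L$ has rank at most $r$. The defender owns the weights and may choose $L$ after inspecting $E$.

A small example shows why that freedom matters. Let $E$ be a random $m\times m$ orthogonal matrix. Deleting a random $r$-dimensional part of $E$ causes squared error $r$, and the attacker can see which part is missing. Negating that part also takes a rank-$r$ mask, but the release is again an orthogonal matrix. Every direction is now suspect, and for $r\le m/2$ the best possible error is $4r(1-r/m)$. At $r=m/2$, the attacker can do no better than guess $E=0$.

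For general spectra, a negated direction is identifiable by its singular value. Our construction negates the largest directions and relabels them with singular values from further down the spectrum. We choose these decoys so that all large singular directions of the release have the same posterior mean. The attacker's best response is to clip the singular values at that common level. We also prove that clipping does at least this well against every other rank-$r$ mask.

Our contributions are the following, where $m$ is the smaller dimension of the layer.

- **An attack on every aligned mask.** Given the permutation and scales, clipping has squared error at most $V_r$. No spectral gap, independence, or bound on the size of the mask is needed (Theorem 1).
- **A matching lower bound.** For rotation-invariant updates, a mask of rank at most $r+1$ forces expected error at least $V_r$ on every attack, regardless of running time (Theorem 2). A polynomial-time variant tolerates $B$ bits of arbitrary side information and loses only $O(s_1^2(m^{1/3}+\sqrt B))$ (Theorem 3).
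- **Recovery without the key.** For small invariant updates, bounded scales, and checkpoints whose column subsets are well conditioned, we remove the need to know the permutation and scales. The expected error is $O(r\eta^2)$, where $\eta$ is a known bound on $\|E\|_2$ (Theorem 4).
- **The resulting tradeoff.** For large square Gaussian updates in the aligned setting, the optimal hidden fraction is about $16r/m$ at small rank. It reaches one at $r\approx0.2763m$ (Corollary 2).

## II. Low-Rank Masking in Shielded Inference

### A. Construction and Threat Model

Fix a public matrix $W_{\rm pre}\in\mathbb R^{d\times n}$, and let $W_{\rm vic}=W_{\rm pre}+E$ and $m=\min(d,n)$. The defender releases

$$W_{\rm obf}=(W_{\rm vic}+L)D\Pi,\qquad \operatorname{rank}L\le r,$$

where $D=\operatorname{diag}(p_1,\dots,p_n)$ is positive and $\Pi$ is a permutation matrix. Correcting for a factored mask costs $r(d+n)$ multiplications per input, compared with $dn$ for the whole layer.

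We allow any real mask $L$, possibly random and dependent on the weights. The rank-$r$ extension in [2] writes its mask as $W_{\rm vic}KR^\top$. Every mask has this form when $W_{\rm vic}$ has rank $d$. For other layers our class is larger, with the same correction cost.

**Attacker.** The attacker sees $W_{\rm pre}$ and one release, makes no queries, and outputs $\widehat W$. Its error is $\|\widehat W-W_{\rm vic}\|_F^2$. An *aligned* attacker also receives $D$ and $\Pi$, which we draw independently of $(E,L)$. Its task is therefore to estimate $E$ from

$$Y=W_{\rm obf}\Pi^{-1}D^{-1}-W_{\rm pre}=E+L.$$

Lower bounds for aligned attackers apply to attackers without the key as well.

**Updates.** Write $s=(s_1\ge\dots\ge s_m)$ for the singular values of $E$. A random update is *invariant* if its law is unchanged by orthogonal transformations on either side. Independent centered Gaussian entries of equal variance give an invariant update. This is the idealized form of the Gaussian premise in ArrowCloak's security argument [1].

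### B. The Value Function

Let $x_+=\max(x,0)$. For $0\le r\le m$, define

$$\Phi_r(\tau)=\sum_{i\le r}(s_i+\tau)^2+\sum_{i>r}(s_i-\tau)_+^2,\qquad V_r=\min_{\tau\ge0}\Phi_r(\tau).$$

For $r\ge1$, the function $\Phi_r$ is strictly convex and differentiable. Its minimizer $\tau_r$ satisfies

$$\sum_{i\le r}(s_i+\tau_r)\ \ge\ \sum_{i>r}(s_i-\tau_r)_+,\quad\text{with equality if }\tau_r>0. \tag{1}$$

In particular,

$$V_r=\|E\|_F^2\iff\tau_r=0\iff\sum_{i\le r}s_i\ge\sum_{i>r}s_i. \tag{2}$$

The increment $\Phi_r-\Phi_{r-1}=(s_r+\tau)^2-(s_r-\tau)_+^2$ is nonnegative and nonincreasing in $r$. Also, a minimizer always exists in $[0,s_1]$. Hence $V_0=0$ and

$$(1-1/r)V_r\le V_{r-1}\le V_r\le V_{r-1}+4s_1^2. \tag{3}$$

Finally, $\operatorname{clip}_\tau(Y)$ denotes $Y$ with each singular value $y$ replaced by $\min(y,\tau)$. This is the Frobenius projection onto the convex set $\{X:\|X\|_2\le\tau\}$, so it is 1-Lipschitz.

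## III. Spectral Clipping: An Attack on Every Mask

The aligned attack outputs $W_{\rm pre}+\operatorname{clip}_\tau(Y)$. It uses one SVD and one parameter, and never tries to identify the mask subspace.

**Theorem 1 (Clipping bound).** *For all real $d\times n$ matrices $E,L$ with $\operatorname{rank}L\le r\le m$, and all $\tau\ge0$,*

$$\|E-\operatorname{clip}_\tau(E+L)\|_F^2\le\Phi_r(\tau).$$

*In particular, the error is at most $V_r$ for $\tau=\tau_r$, and at most $4r\tau^2$ for any $\tau\ge\|E\|_2$.*

The matrices need not commute, and $L$ may be arbitrarily large. We handle both difficulties through a bound on spectral projectors. For symmetric $A$, write $A=A_+-A_-$ for its positive and negative parts. Let $K_r(A)$ be the sum of the $r$ largest eigenvalues of $A_+$, padded with zeros if necessary.

**Lemma 1 (Projector stability).** *Let $A$ and $M$ be symmetric, where $M$ has at most $r$ positive and at most $r$ negative eigenvalues. Let $P$ project onto the positive eigenspace of $A+M$. Then*

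$$\operatorname{tr}A_+-\operatorname{tr}(AP)\le K_r(A)+K_r(-A).$$

*Proof.* Let $\mathcal P$ be the positive eigenspace of $M$, and let $\mathcal K$ be its kernel. Let $A_0$ and $A_1$ be the compressions of $A$ to $\mathcal K$ and to $\mathcal P\oplus\mathcal K$. Let $P'$ project onto the sum of $\mathcal P$ and the positive eigenspace of $A_0$.

Among all orthogonal projectors, $P$ maximizes the trace against $A+M$, and $P'$ maximizes the trace against $M$. Subtracting the two resulting inequalities gives

$$\operatorname{tr}(AP)\ge\operatorname{tr}(AP')=\operatorname{tr}A_1-\operatorname{tr}A_0+\operatorname{tr}(A_0)_+=\operatorname{tr}A_1+\operatorname{tr}(A_0)_-.$$

If $H'$ is a compression of $H$ of codimension at most $r$, Cauchy interlacing gives $\operatorname{tr}H'_+\ge\operatorname{tr}H_+-K_r(H)$ and $K_r(H')\le K_r(H)$. Applying these facts to $A$, $-A$ and $-A_1$ yields

$$\operatorname{tr}(A_0)_-\ge\operatorname{tr}(A_1)_--K_r(-A),\qquad \operatorname{tr}(A_1)_+\ge\operatorname{tr}A_+-K_r(A).$$

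Substitution proves the claim. ∎

*Proof of Theorem 1.* For a rectangular matrix $X$, put $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero singular values of $X$, taken with both signs. Thus $\widetilde L$ has at most $r$ eigenvalues of each sign.

Let $f$ truncate real numbers to $[-\tau,\tau]$. Since $f$ is odd, $f(\widetilde X)$ is the dilation of $\operatorname{clip}_\tau(X)$. For real $x,y$, direct integration shows that

$$(x-f(y))^2-(x-f(x))^2=2\int_{-\tau}^{\tau}\big[(x-a)_+-(x-a)\mathbf 1_{y>a}\big]\,da.$$

Take orthonormal eigenbases $(x_i,u_i)$ of $\widetilde E$ and $(y_j,v_j)$ of $\widetilde Y$, where $Y=E+L$. Sum the identity over $(x_i,y_j)$ with weights $\langle u_i,v_j\rangle^2$, and divide by two. If $P_a$ projects onto the positive eigenspace of $\widetilde Y-aI$, we obtain

$$\|E-\operatorname{clip}_\tau Y\|_F^2-\sum_i(s_i-\tau)_+^2=\int_{-\tau}^{\tau}\Big[\operatorname{tr}(\widetilde E-aI)_+-\operatorname{tr}\big((\widetilde E-aI)P_a\big)\Big]da.$$

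By Lemma 1, the integrand is at most $\sum_{i\le r}[(s_i-a)_++(s_i+a)_+]$. This integrates to

$$\sum_{i\le r}\big[(s_i+\tau)^2-(s_i-\tau)_+^2\big].$$

Rearranging gives $\Phi_r(\tau)$. ∎

## IV. Spectral Decoys: A Matching Lower Bound

We now construct a mask for which clipping equals the posterior mean. We first reduce the construction to a random $m\times m$ matrix. We then balance its diagonal and assemble the mask.

### A. Two Building Blocks

**Lemma 2 (Embedding).** *Let $E$ be invariant with fixed spectrum $s$. Let $Y_0$ be a fixed $m\times m$ matrix. Let $A$ be a random $m\times m$ matrix that always has singular values $s$ and satisfies $\operatorname{rank}(Y_0-A)\le r$. Then there is a mask of rank at most $r$ such that*

$$E=UAV^\top,\qquad Y=UY_0V^\top,$$

*where $U,V$ are uniformly random matrices with $m$ orthonormal columns, and $U,V,A$ are independent.*

*Proof.* Choose an SVD $E=U_0\operatorname{diag}(s)V_0^\top$ uniformly at random. By invariance, $U_0$ and $V_0$ are independent and uniform. Independently draw $A$ and write $A=P\operatorname{diag}(s)Q^\top$ with $P,Q$ orthogonal. Set $U=U_0P^\top$ and $V=V_0Q^\top$. These are independent and uniform conditionally on $A$. Take $L=U(Y_0-A)V^\top$. ∎

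We also use the classical converse to rank-one interlacing [10, §4.3].

**Fact 1.** *If $b_1\ge a_1\ge b_2\ge\dots\ge b_N\ge a_N$, then $\operatorname{diag}(b)-zz^\top$ has eigenvalues $a_1,\dots,a_N$ for some real vector $z$.*

### B. Balancing the Decoys

We must distribute $N$ genuine directions and $r$ decoys among $k=N+r$ positions with public labels $b_j$. A decoy contributes $-c$ on average. Every position should have the same mean $\tau$.

Call $(S,z)$ *admissible for $b$* if $S\subset[k]$ has size $N$, $z\in\mathbb R^S$, and $\operatorname{diag}(b_S)-zz^\top$ has eigenvalues $a_1,\dots,a_N$. Its *profile* $y\in\mathbb R^k$ equals $b_j-z_j^2$ for $j\in S$ and $-c$ elsewhere.

**Lemma 3 (Exact balancing).** *Let $r,N\ge1$, $k=N+r$, $c>0$, and $a_1\ge\dots\ge a_N>\tau\ge0$. Suppose $\sum_i a_i-rc=k\tau$. Then some $b\in[a_N,a_1]^k$ has a finitely supported distribution on admissible pairs whose mean profile is $(\tau,\dots,\tau)$.*

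*Proof.* Put $\gamma=(\tau+c)/(a_N+c)<1$ and

$$\mathcal X=\Big\{x\in[0,\gamma]^k:\sum_jx_j=N\Big\}.$$

This set is nonempty because $k(\tau+c)=\sum_i(a_i+c)\ge N(a_N+c)$. The coordinate $x_j$ will be the probability that $j\in S$.

**Choosing labels.** For $x\in\mathcal X$, let $X_j=x_1+\dots+x_j$ and $I_j=[X_{j-1},X_j]$. Set $a_0=a_1$. Each $I_j$ has length less than one.

- If $I_j$ contains an integer $i$, put $b_j(x)=a_i$.
- If $I_j\subset[i-1,i]$, put $b_j(x)=(1-\theta)a_{i-1}+\theta a_i$, where $\theta=(X_{j-1}-i+1)/(1-x_j)\in[0,1]$.

The two rules agree whenever both apply. They are continuous on finitely many closed sets covering $\mathcal X$, so $b(x)$ is continuous. Moreover, $a_i\le b_j(x)\le a_{i-1}$ whenever $I_j$ meets $(i-1,i)$.

**Choosing positions.** We use systematic sampling [11]. Draw $\omega$ uniformly from $(0,1)$. For $i=1,\dots,N$, let $j_i$ satisfy $i-1+\omega\in[X_{j_i-1},X_{j_i})$. These indices are distinct, and $S=\{j_1,\dots,j_N\}$ contains $j$ with probability $x_j$. The labels satisfy

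$$b_{j_1}\ge a_1\ge b_{j_2}\ge\dots\ge b_{j_N}\ge a_N.$$

Fact 1 therefore completes $S$ to an admissible pair.

**Equalizing the means.** Let $T(b)$ be the set of vectors $(\mathbf 1_S,y)$ arising from admissible pairs. Define

$$\mathcal M(x)=\{y:(x,y)\in\operatorname{conv}T(b(x))\}.$$

This set is convex, and the sampling procedure shows that it is nonempty. Admissibility is a closed condition, and $\|z\|^2=\sum_{j\in S}b_j-\sum_i a_i$ is bounded. Carathéodory's theorem and the continuity of $b$ then show that $\mathcal M$ has a closed graph.

A symmetric matrix with eigenvalues $a$ has trace $\sum_i a_i$ and diagonal entries in $[a_N,a_1]$. Hence every $y\in\mathcal M(x)$ satisfies

$$\sum_jy_j=k\tau,\qquad x_j(a_N+c)\le y_j+c\le x_j(a_1+c). \tag{4}$$

Apply Kakutani's fixed-point theorem [12] on $\mathcal X\times[-c,a_1]^k$ to

$$(x,y)\longmapsto\Big(\operatorname*{argmin}_{x'\in\mathcal X}\langle y,x'\rangle\Big)\times\mathcal M(x).$$

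We obtain $y\in\mathcal M(x)$ such that $x$ minimizes $\langle y,\cdot\rangle$ over $\mathcal X$.

Suppose $y$ is not constant. Then $y_j>\tau>y_l$ for some $j,l$. By (4), $x_j>0$ and $x_l<\gamma$. Moving a little mass from $x_j$ to $x_l$ decreases $\langle y,x\rangle$, a contradiction. Thus every coordinate of $y$ equals $\tau$, and $y\in\mathcal M(x)$ supplies the distribution. ∎

### C. The Optimal Mask

**Theorem 2 (Lower bound for all attacks).** *Let $E$ be invariant with fixed spectrum $s$, and let $1\le r<m$. There is a random mask of rank at most $r+1$ for which*

$$\mathbb E[E\mid Y]=\operatorname{clip}_{\tau_r}(Y).$$

*Every attack has expected error at least $V_r$. If $\sum_{i\le r}s_i\ge\sum_{i>r}s_i$, then $\mathbb E[W_{\rm vic}\mid Y]=W_{\rm pre}$.*

*Proof.* Write $\tau=\tau_r$. Let $a_1,\dots,a_N$ be those $s_i$ with $i>r$ and $s_i>\tau$, and put $k=r+N$. If $N=0$, then (1) forces $\tau=0$ and $\operatorname{rank}E\le r$. In that case take $L=-E$.

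Otherwise, let

$$\bar s=\frac1r\sum_{i\le r}s_i,\qquad c=\frac1r\Big(\sum_i a_i-k\tau\Big).$$

By (1), $c=\bar s$ when $\tau>0$, and $0<c\le\bar s$ when $\tau=0$. Obtain $b$ and a random admissible pair $(S,z)$ from Lemma 3. Multiply the coordinates of $z$ by independent uniform signs, which preserves admissibility and the profile.

Define a symmetric matrix $A$ with three diagonal blocks.

1. On $S$, use $\operatorname{diag}(b_S)-zz^\top$.
2. On $[k]\setminus S$, place $\varepsilon s_1,\dots,\varepsilon s_r$ on the diagonal in uniformly random order. Here $\varepsilon$ is an independent sign with mean $-c/\bar s$.
3. On the remaining coordinates, use $\operatorname{diag}(s_{k+1},\dots,s_m)$.

The singular values of $A$ are exactly $s$. For $Y_0=\operatorname{diag}(b_1,\dots,b_k,s_{k+1},\dots,s_m)$, we have $\operatorname{rank}(Y_0-A)\le r+1$.

The random signs make $\mathbb EA$ diagonal, and Lemma 3 determines its first $k$ entries. Since $b_j>\tau$ and $s_i\le\tau$ for $i>k$,

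$$\mathbb EA=\operatorname{diag}(\tau,\dots,\tau,s_{k+1},\dots,s_m)=\operatorname{clip}_\tau(Y_0).$$

Apply Lemma 2. Then $\mathbb E[E\mid U,V]=U(\mathbb EA)V^\top=\operatorname{clip}_\tau(Y)$, which is a function of $Y$ and so also equals $\mathbb E[E\mid Y]$. The conditional mean minimizes squared error. Its error is

$$\|E\|_F^2-\|\operatorname{clip}_\tau Y_0\|_F^2=\sum_{i\le k}s_i^2-k\tau^2=V_r,$$

where the last equality follows from (1). The final assertion follows from (2). ∎

The theorem extends to random spectra by conditioning on $s$. The choices can be made measurably: Carathéodory's theorem bounds the required support size, and all remaining conditions are semialgebraic.

Combining Theorems 1 and 2 with (3) determines the optimum.

**Corollary 1 (Value of aligned masking).** *For an invariant update with fixed spectrum and $1\le r\le m$, let $\mathcal R_r$ be the supremum, over masks of rank at most $r$, of the best aligned attack's expected error. Then*

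$$(1-1/r)V_r\le V_{r-1}\le\mathcal R_r\le V_r.$$

### D. An Efficient Mask That Tolerates Side Information

The mask above comes from a fixed-point argument. It may also leave the attacker with little more than a list of signs to guess. Grouping the decoys into large eigenspaces addresses both issues.

**Theorem 3 (Robust lower bound).** *Let $E$ be invariant with fixed spectrum $s$, let $1\le r\le m$, and let $B\ge0$. There is a mask of rank at most $r$, samplable in polynomial time in real arithmetic with SVDs, with the following property. For any side information $\Lambda$ taking at most $2^B$ values, every attack given $(Y,\Lambda)$ has expected error at least*

$$V_r-Cs_1^2\big(m^{1/3}+\sqrt B\big).$$

*Here $C$ is absolute, and $\Lambda$ may depend arbitrarily on the weights and the defender's randomness.*

Appendix A gives the proof. For Gaussian updates and $r=\Theta(m)$, the loss is negligible whenever $B=o(m^2)$. This covers the answers to $o(m^2)$ adaptive queries with a constant number of possible labels.

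## V. Recovery without the Permutation and Scales

We next remove the alignment assumption from the upper bound, at the cost of a constant factor. The mask may imitate checkpoint columns, so the attack must tolerate some wrong matches.

Write $W=W_{\rm pre}$, with columns $w_j$, and let $e_j$ denote the columns of $E$. For $\kappa\ge2$, call $W$ *$\kappa$-regular* if $n\ge2\kappa$, $\|W\|_2\le\kappa$, and

$$\|Wx\|\ge\|x\|/\kappa\quad\text{whenever $x$ has at most $n/\kappa$ nonzero entries}.$$

A matrix with independent $N(0,1/d)$ entries and bounded aspect ratio is $\kappa$-regular with high probability for a constant $\kappa$, by the standard restricted isometry bound [13].

**Theorem 4 (Recovery without the key).** *Suppose $W$ is $\kappa$-regular, all scales lie in $[1,\kappa]$, and $E$ is invariant with $\|E\|_2\le\eta\le1/(4\kappa^2)$. Given $W,W_{\rm obf},\kappa,\eta$, a randomized polynomial-time attack, in real arithmetic with SVDs, achieves*

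$$\mathbb E\|\widehat W-W_{\rm vic}\|_F^2\le C_\kappa\,r\eta^2$$

*against every mask of rank at most $r$, where $r\ge1$. The mask may depend on $W,E,D,\Pi$.*

*Proof.* Constants in this proof depend only on $\kappa$.

**Matching most columns.** Since $\|W_{\rm vic}D\Pi\|_2\le2\kappa^2$, Theorem 1 shows that $F=\operatorname{clip}_{2\kappa^2}(W_{\rm obf})$ satisfies

$$\|F-W_{\rm vic}D\Pi\|_F^2\le16\kappa^4r.$$

All but $O(r)$ columns therefore have error at most $1/(4\kappa)$. Each such column lies within $1/(2\kappa)$ of the corresponding vector $p_iw_i$.

By regularity, the segments $\{pw_i:1\le p\le\kappa\}$ are at least $\sqrt2/\kappa$ apart. Labeling each column of $F$ by its nearest segment thus makes $O(r)$ errors. Choose a permutation agreeing with as many labels as possible. It makes at most twice as many errors. After reordering $W_{\rm obf}$, we have

$$Z=W_{\rm vic}D+M,\qquad\operatorname{rank}M\le q=O(r),$$

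where $M$ absorbs the mask and the misplaced columns.

**Estimating scales.** Choose a uniformly random set $T$ of $h=\lfloor n/\kappa\rfloor-1$ columns. Let $P$ project onto the orthogonal complement of the columns of $W_T$. Then

$$PZ_T=PE_TD_T+PM_T$$

has at most $q$ singular values exceeding $\kappa\eta$. Let $P_1$ project onto their left singular space, and put $Q=P-P_1$. We have $\|QZ_T\|_2\le\kappa\eta$, and hence $\|QM_T\|_2\le2\kappa\eta$.

For $j\notin T$, let $\widehat p_j$ be $\langle Qw_j,Z_j\rangle/\|Qw_j\|^2$ truncated to $[1,\kappa]$. Use $1$ if the denominator vanishes.

**Bounding scale errors.** We use the leverage argument for uniform sampling from [14]. Let $\lambda_j$ be the $j$th diagonal entry of the projector onto the row space of $M_{T\cup\{j\}}$. This projector has trace at most $q$. By symmetry among its $h+1$ indices,

$$\mathbb E\sum_{j\notin T}\lambda_j\le\frac{nq}{h+1}\le2\kappa q. \tag{5}$$

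Suppose $\lambda_j\le1/2$. Project the $j$th coordinate vector onto the kernel of $M_{T\cup\{j\}}$. The resulting vector $x$ has $x_j=\|x\|^2=1-\lambda_j$. Therefore $M_j=M_Tc_j$, where $c_j=-x_T/x_j$ and $\|c_j\|^2\le2\lambda_j$.

Call $j$ *good* if $\lambda_j\le1/2$ and $\|P_1w_j\|^2\le1/(2\kappa^2)$. By (5) and $\|P_1W\|_F^2\le q\kappa^2$, the expected number of other indices outside $T$ is $O(q)$.

Regularity gives $\|Pw_j\|\ge1/\kappa$, so good indices satisfy $\|Qw_j\|^2\ge1/(2\kappa^2)$. Expanding $Z_j=p_jw_j+p_je_j+M_Tc_j$ yields

$$|\widehat p_j-p_j|\le C_\kappa\big(|\langle Pw_j,e_j\rangle|+\|P_1e_j\|+\eta\|c_j\|\big).$$

The projector $P$ is independent of $E$, so invariance gives

$$\mathbb E\sum_j\langle Pw_j,e_j\rangle^2\le\kappa^2\,\mathbb E\|E\|_F^2/d\le\kappa^2\eta^2.$$

Also $\|P_1E\|_F^2\le q\eta^2$. Together with (5), these bounds give

$$\mathbb E\sum_{j\ \rm good}(\widehat p_j-p_j)^2=O(q\eta^2).$$

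To cover $j\in T$, repeat with a random set $T'$ of size $h$ disjoint from $T$. It is marginally uniform, so the same bounds apply.

**Reconstructing the update.** Let $\widehat D=\operatorname{diag}(\widehat p_j)$. Then

$$Z\widehat D^{-1}-W=E+W_{\rm vic}(D\widehat D^{-1}-I)+M\widehat D^{-1}=E+G+M'.$$

Here $G$ consists of the good columns of the middle term, and $M'$ collects the rest. We have $\mathbb E\|G\|_F^2=O(q\eta^2)$ and $\mathbb E\operatorname{rank}M'=O(q)$.

Output $\widehat W=W+\operatorname{clip}_\eta(Z\widehat D^{-1}-W)$. The Lipschitz property of clipping and Theorem 1 give

$$\|\widehat W-W_{\rm vic}\|_F\le\|G\|_F+2\eta\sqrt{\operatorname{rank}M'}.$$

Squaring and taking expectations completes the proof. ∎

## VI. Security Implications

### A. The Tradeoff for Gaussian Updates

Let $E$ have independent $N(0,\sigma^2)$ entries, and let $m\to\infty$ with $m/\max(d,n)\to\beta\in(0,1]$. The singular values of $E/(\sigma\sqrt{\max(d,n)})$ have a limiting distribution given by the Marchenko–Pastur theorem [15]. Let $g$ be its decreasing quantile function. Then $g(0)=1+\sqrt\beta$ and $\int_0^1g^2=1$.

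**Corollary 2 (Optimal hidden fraction).** *If $r/m\to\rho\in(0,1)$, the optimal aligned error divided by $\mathbb E\|E\|_F^2$ converges to*

$$v(\rho)=\min_{\tau\ge0}\Big[\int_0^\rho(g+\tau)^2+\int_\rho^1(g-\tau)_+^2\Big].$$

*As $\rho\to0$, we have $v(\rho)\sim4(1+\sqrt\beta)^2\rho$. For square layers, $v(\rho)=1$ exactly when*

$$\rho\ge\rho_*=\frac{2\theta-\sin2\theta}{\pi}\approx0.2763,\qquad\theta=\arcsin(2^{-1/3}).$$

*Proof.* The normalized empirical singular value distributions converge almost surely, together with their second moments. Thus the normalized $\Phi_r$ and $\Phi_{r-1}$ converge to the displayed objective, locally uniformly in $\tau$. They are bounded by a constant times $\tau^2$ plus the empirical second moment, so they are uniformly integrable. Theorem 1, at the limiting minimizer, gives the upper bound. Theorem 2, with $r-1$ in place of $r$, gives the lower bound.

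Taking $\tau=g(0)$ shows that $v(\rho)\le4g(0)^2\rho$. The second integral then forces the minimizer to approach $g(0)$ as $\rho\to0$. The first integral gives the matching asymptotic lower bound.

As in (2), $v(\rho)=1$ exactly when $\int_0^\rho g\ge\frac12\int_0^1g$. For square layers, the limiting density is $\sqrt{4-x^2}/\pi$ on $[0,2]$. Above $2\cos\theta$, it has mass $(2\theta-\sin2\theta)/\pi$ and first moment $8\sin^3\theta/(3\pi)$. Half of the first moment is reached when $\sin^3\theta=1/2$. ∎

Table I compares the optimum with two simpler quantities. One is the expected energy in an $r$-dimensional column subspace chosen independently of $E$. The other is the energy in the top $r$ singular components.

**Table I.** Limiting values for square Gaussian updates, in percent. These are rounded evaluations of formulas, not experiments.

| $r/m$ | Rank at $m=768$ | TEE arithmetic | Independent subspace | Top components | Optimal $v$ |
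|---|---:|---:|---:|---:|---:|
| 1/48 | 16 | 4 | 2 | 8 | **23** |
| 1/24 | 32 | 8 | 4 | 15 | **40** |
| 1/12 | 64 | 17 | 8 | 27 | **65** |
| 1/6 | 128 | 33 | 17 | 47 | **91** |
| 1/3 | 256 | 67 | 33 | 74 | **100** |

In this limit, making the checkpoint an optimal aligned reconstruction requires $2\rho_*\approx55.3\%$ of the layer's arithmetic when the mask is applied in factored form. No mask does so at a lower rank fraction.

For Theorem 4, take $\eta=2\sigma(\sqrt d+\sqrt n)$. The event $\|E\|_2\le\eta$ fails with exponentially small probability, and conditioning on it preserves invariance. Under that theorem's hypotheses, the attack has relative error $O_\kappa(r/m)$. This matches the order of the lower bound.

### B. Scope of the Guarantees

When the posterior mean of $E$ is zero, the checkpoint minimizes $\mathbb E\|X(\widehat W-W_{\rm vic})\|_F^2$ for every fixed input matrix $X$. The conclusion therefore covers squared error in the layer's outputs too. It is weaker than semantic security, and it does not bound the accuracy of a network retrained on further data.

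Our lower bounds use newly designed real-valued masks and invariant updates. They do not certify the released ArrowCloak implementation, and we have not tested real fine-tuning updates. They cover one fixed $L$. Refreshing $D$ and $\Pi$ is harmless, but fresh masks or exposed real-valued activations can reveal more. Without alignment, we determine only the order of the optimal error, under the hypotheses of Theorem 4.

## VII. Related Work

**Attacks and defenses.** The closest work is Liu et al. [2], whose recovery guarantees require spectral separation and whose higher-rank tradeoff is empirical. Collapse [3] attacks a broader family of transformations using refreshed releases and labeled data. MOSAIC [4] obtains computational security by adding noise to low-rank factors, which takes it outside our rank constraint. SLIP [5] and LoREnc [6] withhold leading singular components. We share their idea of spending rank on the largest directions, and add sign reversal and decoys to reach the optimum.

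**Limits of masking.** Cohen, D'Oliveira and Sprintson [7] prove asymptotically matching bounds on maximal-correlation secrecy for input-independent low-rank masks over finite fields. We study real-valued reconstruction with input-dependent masks, for which we know of no earlier matching bounds.

**Matrix denoising.** Estimating $E$ is equivalent to estimating the low-rank matrix $L$, and clipping corresponds to soft thresholding. For square Gaussian noise independent of a fixed-rank signal, Gavish and Donoho [8] identify $2rn\sigma^2$ as the best asymptotic guarantee for singular value shrinkage. Our leading constant $16$ reflects the signal's freedom to depend on the noise.

For arbitrary noise with $\|E\|_2\le\tau$, the inequality of Koltchinskii, Lounici and Tsybakov [16] gives $(1+\sqrt2)^2r\tau^2$. Theorem 1 improves the constant to $4$. Under $\sum_{i\le r}s_i^2\le\xi^2$ and $m\ge2r$, Luo, Han and Zhang [9] place the minimax Frobenius error between $\xi/\sqrt2$ and $\sqrt5\,\xi$. Our results give its exact value, $2\xi\sqrt{1-r/m}$. For the upper bound, apply Theorem 1 with $t=\xi/\sqrt r$ and $\tau=(1-2r/m)t$. For the lower bound, apply Lemma 2 with $Y_0=tI$, letting $A$ negate $r$ random diagonal entries of $Y_0$.

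Pairing a clipped estimator with contamination that makes it optimal goes back to Huber [17]. Here contamination is measured by rank, and the matrices need not commute.

## VIII. Conclusion

For invariant updates and an aligned attacker, the optimal squared error under rank-$r$ masking lies between $V_{r-1}$ and $V_r$. Clipping achieves the upper bound against every mask, and spectral decoys impose the lower bound on every attack. Exposure of the permutation is thus compatible with a release from which no estimate improves on the public checkpoint in mean square. To within one unit of rank, this is possible exactly when the top $r$ singular values carry half of the update's nuclear norm.

## Ethics Considerations

This work is mathematical and involved no deployed systems or private data. The attacks concern a family of defenses whose weaknesses are already public. The masks should not be deployed on the strength of these bounds alone, for the reasons in Section VI-B.

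## References

[1] P. Wang et al., "Game of Arrows," USENIX Security, 2025.

[2] B. Liu, J. Ouyang, H. Xu, V. Q. Ulitzsch, P. Yu, Y. Zhao, and M. Li, "Hiding Directions, Leaking Structure: Breaking ArrowCloak through Low-Rank Structure," arXiv:2608.21615, 2026.

[3] H. Zhou, C. Li, Y. Pang, K. Xu, M. Xu, and Z. Liu, "Understanding the Security Boundary of Obfuscation-based On-Device LLM Protection," arXiv:2609.10117, 2026.

[4] J. H. Chiang, S. Zingg, K. Kostiainen, and S. Capkun, "MOSAIC: Masked Outsourcing of Secure AI Computations," arXiv:2607.29221, 2026.

[5] Y. Refael et al., "SLIP: Securing LLMs IP Using Weights Decomposition," arXiv:2407.10886, 2024.

[6] B. Ahn, J. Kwon, C. Jung, and J. Chung, "LoREnc: Low-Rank Encryption for Securing Foundation Models and LoRA Adapters," arXiv:2605.13163, 2026.

[7] A. Cohen, R. G. L. D'Oliveira, and A. Sprintson, "Low-Rank Masking for Single-Server Matrix Multiplication," arXiv:2609.18876, 2026.

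[8] M. Gavish and D. L. Donoho, "The Optimal Hard Threshold for Singular Values is $4/\sqrt3$," IEEE Trans. Inf. Theory, 2014.

[9] Y. Luo, R. Han, and A. R. Zhang, "A Schatten-$q$ Low-rank Matrix Perturbation Analysis via Perturbation Projection Error Bound," arXiv:2008.01312, Theorems 1 and 4.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[11] W. G. Madow, "On the Theory of Systematic Sampling, II," Ann. Math. Statist., 1949.

[12] S. Kakutani, "A Generalization of Brouwer's Fixed Point Theorem," Duke Math. J., 1941.

[13] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A Simple Proof of the Restricted Isometry Property for Random Matrices," Constr. Approx., 2008.

[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform Sampling for Matrix Approximation," ITCS, 2015.

[15] V. A. Marchenko and L. A. Pastur, "Distribution of Eigenvalues for Some Sets of Random Matrices," Mat. Sb., 1967.

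[16] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion," Ann. Statist., 2011.

[17] P. J. Huber, "Robust Estimation of a Location Parameter," Ann. Math. Statist., 1964.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[19] D. Russo and J. Zou, "Controlling Bias in Adaptive Data Analysis Using Information Theory," AISTATS, 2016.

## Appendix A. Proof of the Robust Lower Bound

We use the following consequence of the logarithmic Sobolev inequality for rotation groups, tensorization, and Herbst's argument [18, Ch. 5].

**Fact 2.** *Let $O$ be a block-diagonal matrix whose blocks are independent and uniform in $SO(n_c)$, with every $n_c\ge h\ge3$. If $f$ is $\ell$-Lipschitz in Frobenius norm, then $\mathbb E e^{f(O)-\mathbb Ef(O)}\le e^{C_0\ell^2/h}$ for an absolute constant $C_0$.*

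*Proof of Theorem 3.* Set $h=\lceil3+m^{1/3}+\sqrt B\rceil$. We prove the lower bound $V_r-O(s_1^2(h+m/h^2+B/h))$, which suffices. It is trivial if $s=0$ or, by (3), if $r\le2h$.

Otherwise, let $t$ be the largest integer at most $r-2h$ with $V_t<\|E\|_F^2$. By (3), $V_t\ge V_r-8hs_1^2$, so we may assume $t\ge1$. Then $\tau=\tau_t$ is positive. Let $a_1\ge\dots\ge a_N$ be those $s_i>\tau$ with $i>t$, and put $k=t+N$. Equation (1) becomes

$$\sum_{i=1}^N(a_i-\tau)=\sum_{i=1}^t(s_i+\tau). \tag{6}$$

If $N<h$, then (6) gives $V_t\le3hs_1^2$, and the claim is again trivial. Assume $N\ge h$.

**Grouping genuine directions.** Divide $[N]$ into consecutive groups of size $h$, adding the remainder to the last group. Let $b_i$ be the largest $a$-value in the group containing $i$.

Among the first $h\lfloor N/h\rfloor$ indices, each residue class modulo $h$ satisfies the hypothesis of Fact 1. Each leftover index satisfies it on its own. Summing the resulting rank-one matrices gives $Z\succeq0$, of rank at most $2h$, such that $\operatorname{diag}(b)-Z$ has eigenvalues $a$.

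Since $\operatorname{diag}(b)-Z\succeq0$, we have $Z\preceq s_1I$. The matrices $Z$ and $\operatorname{diag}(b-a)$ are both positive semidefinite, have norm at most $s_1$, and have the same trace, which is at most $2hs_1$. Thus $\Delta=\operatorname{diag}(b-a)-Z$ satisfies

$$\|\Delta\|_F^2\le4hs_1^2. \tag{7}$$

**Assigning decoys.** By (6), we can partition one interval in two ways. The first partition has one piece per group, of length $\sum(a_i-\tau)$ over that group. The second has pieces of lengths $s_i+\tau$ for $i\le t$. Assign decoy $i$ to the group whose half-open piece contains the left endpoint of its own piece. Call a group together with its decoys a *cluster*.

Define the $k\times k$ matrices

$$A_0=(\operatorname{diag}(b)-Z)\oplus\operatorname{diag}(-s_1,\dots,-s_t),\qquad H=\operatorname{diag}(a,-s_1,\dots,-s_t)-\tau I.$$

Then $A_0-\tau I=H+(\Delta\oplus0)$ and $\|A_0-\tau I\|_F^2=V_t$. Each decoy piece has length at most $2s_1$. Hence the trace of $H$ on each cluster has absolute value at most $2s_1$.

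Let $Y_1$ be diagonal and equal on each cluster to its group's $b$-value. Then $\operatorname{rank}(Y_1-A_0)\le t+2h\le r$. Draw an independent uniform rotation on each cluster, and call the combined matrix $O$. It commutes with $Y_1$. Apply Lemma 2 to

$$A=OA_0O^\top\oplus\operatorname{diag}(s_{k+1},\dots,s_m),\qquad Y_0=Y_1\oplus\operatorname{diag}(s_{k+1},\dots,s_m).$$

Every step is explicit and takes polynomial time.

**Bounding the posterior mean.** Give the attacker $U,V$ and the key, and condition on them. The rotation $O$ retains its original distribution. The optimal error given $\Lambda$ is

$$V_t-\mathbb E\big\|\mathbb E[O(A_0-\tau I)O^\top\mid\Lambda]\big\|_F^2. \tag{8}$$

Put $X=OHO^\top$. Its mean is scalar on each cluster. There are at most $m/h$ clusters, each of size at least $h$, so

$$\|\mathbb EX\|_F^2\le4s_1^2m/h^2. \tag{9}$$

The map $O\mapsto X$ is $4s_1$-Lipschitz. By Fact 2, every fixed matrix $\Gamma$ satisfies

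$$\mathbb E e^{\langle\Gamma,X-\mathbb EX\rangle}\le e^{\nu\|\Gamma\|_F^2},\qquad\nu=16C_0s_1^2/h.$$

We now pass from concentration to an information bound, as in [19]. Suppose a value of $\Lambda$ has probability $p>0$, and let $\mu$ be the conditional mean of $X-\mathbb EX$ given that value. Jensen's inequality gives $pe^{\langle\Gamma,\mu\rangle}\le e^{\nu\|\Gamma\|_F^2}$. Taking $\Gamma=\mu/(2\nu)$ yields $\|\mu\|_F^2\le4\nu\ln(1/p)$. Averaging over at most $2^B$ values gives

$$\mathbb E\big\|\mathbb E[X-\mathbb EX\mid\Lambda]\big\|_F^2\le4\nu B\ln2. \tag{10}$$

The term subtracted in (8) is at most three times the sum of the bounds in (7), (9) and (10). That sum is $O(s_1^2(h+m/h^2+B/h))$, as required. ∎
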